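# Every Iteration-Count Performance Profile Is Attained by Hybrid Conjugate Gradient Methods on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A new conjugate gradient (CG) parameter is usually justified by a performance profile. We prove that, even on strongly convex problems, the iteration counts of different parameters can be prescribed independently.

We first consider the hybrid hNPRPDY, its two parents and five competitors, under any deterministic strong Wolfe line search that returns its first acceptable trial step. Arbitrary finite sequences of positive gradient norms, from the third iteration on, occur simultaneously on one smooth strongly convex function. Here the dimension grows with the length of the sequences, and the condition number is not controlled.

Under exact line search we prove a perturbation theorem in fixed dimension. Take any strongly convex $C^2$ function of $n\ge4$ variables with bounded Hessian. Take finitely many unrestarted methods, distinct in a precise local sense, from a class containing hNPRPDY, DY, PRP and HuS. An arbitrarily $C^2$-small perturbation near the minimizer makes these methods terminate after any prescribed, sufficiently large numbers of steps. Consequently, a $C^2$-generic test set displays every iteration-count profile of these methods at arbitrarily small tolerances. The perturbation theorem is false for $C^3$-small perturbations.

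**Mathematics Subject Classification:** 90C25, 90C30, 65K05.

**Key words:** hybrid conjugate gradient method, performance profiles, strong Wolfe, prescribed convergence, finite termination, generic behavior.

## 1 Introduction

Consider the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$
where $f$ belongs to the class $\mathcal F$ of $C^2$ functions satisfying $\mu I\preceq\nabla^2f\preceq LI$ for some $0<\mu\le L$. With $g_k=\nabla f(x_k)$, a CG method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{2}$$
The step either minimizes $f$ along $d_k$ or satisfies the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{3}$$
where $0<\delta<\sigma<1$. The parameters in Table 1 are functions of the four ratios
$$q=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad (s,t,r)=\frac{(g_{k+1}^Tg_k,\ -g_{k+1}^Td_k,\ -g_k^Td_k)}{\|g_k\|^2}.\tag{4}$$

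Table 1: The classical parameters and Zhang's NPRP parameter [21]

| HS | PRP | LS | FR | CD | DY | NPRP |
|---|---|---|---|---|---|---|
| $\dfrac{q^2-s}{r-t}$ | $q^2-s$ | $\dfrac{q^2-s}{r}$ | $q^2$ | $\dfrac{q^2}{r}$ | $\dfrac{q^2}{r-t}$ | $q^2-q\lvert s\rvert$ |

One family of hybrids is obtained by truncation. Hu and Storey [13] and Dai and Yuan [5] use, respectively,
$$\beta^{HuS}=\max\{0,\min\{\beta^{FR},\beta^{PRP}\}\},\qquad \beta^{hDYz}=\max\{0,\min\{\beta^{HS},\beta^{DY}\}\}.$$
A second family takes a convex combination of two parameters, with the weight fixed by the conjugacy condition and clipped to $[0,1]$. The result is the median of the two parents and HS. This gives the methods of Andrei [1] and Djordjevic [7],
$$\beta^{CCOMB}=\operatorname{med}\{\beta^{PRP},\beta^{HS},\beta^{DY}\},\qquad \beta^{HLSCD}=\operatorname{med}\{\beta^{LS},\beta^{HS},\beta^{CD}\},$$
and the method of Choufa and Ziadi [3],
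$$\beta^{hNPRPDY}=\operatorname{med}\{\beta^{NPRP},\beta^{HS},\beta^{DY}\}.$$

Using the profiles of Dolan and Moré [8], the authors of [3] find hNPRPDY ahead of DY, PRP, hDYz, CCOMB, HLSCD and HuS on their test set. These formulas are closely related, and a hybrid always lies between its parents. Does this force any relation between their iteration counts? If not, does a ranking at least settle down on a given problem as the tolerance is reduced?

The closest earlier results concern linear systems. Hestenes and Stiefel [12] showed that the residual norms of linear CG can be prescribed, and Greenbaum, Pták and Strakoš [11] showed that GMRES can follow any nonincreasing curve. Nachtigal, Reddy and Trefethen [16] gave matrices on which each of three Krylov methods beats the other two. These constructions cannot separate the formulas above, which coincide on quadratics with exact steps. The no-free-lunch theorems [20] average over all functions on a finite set and do not apply to a convex class. Gould and Scott [10] pointed out that a profile can misrepresent the order of the solvers other than the best.

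For nonlinear CG, Das Gupta et al. [6] compute worst cases of FR and PRP separately, and Kuruzov et al. [14] construct a slow trajectory shared by several methods. Crowder and Wolfe [4] and Powell [18] showed that CG with a wrong initial direction may lose finite termination on a quadratic and converge only linearly.

This paper answers both questions in the negative. The rest of Section 1 prescribes the convergence curves of several methods at once under a strong Wolfe search. Section 2 contains the main result: under exact line search and for $n\ge4$, a small perturbation of any given problem in $\mathcal F$ makes the methods terminate at independently chosen large times. Section 3 draws the consequences for performance profiles.

### 1.1 Parameters and line searches

In this section a *parameter* is a rule $\beta_k=B(q,s,t,r)$, where $B$ is continuous near the half-line $\{(q,0,0,1):q>0\}$.

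A *probe* consists of a number $q>0$ and a real sequence tending to zero. It *separates* $B^i$ and $B^j$ if
$$B^i(q,l,l,1)\ne B^j(q,l,l,1)$$
for every term $l$ of the sequence. Section 3 shows that two probes separate all seven methods tested in [3], together with NPRP.

A *Wolfe procedure* is a deterministic rule that generates positive trial steps for $\phi(\alpha)=f(x_k+\alpha d_k)$, with the following properties.

- A trial may depend on the history of the run and on the values of $\phi,\phi'$ at earlier trials.
- The first trial satisfying (3) is returned.
- The procedure stops after finitely many trials whenever $\phi$ is $C^\infty$ and strongly convex with $\phi'(0)<0$.

An example is the Moré–Thuente search [15] used in [3], in exact arithmetic and without limits on the step or the number of trials.

### 1.2 Prescribed convergence curves

**Theorem 1.** *Let $B^1,\dots,B^m$ be parameters such that each pair is separated by one of $K$ probes. Fix $0<\delta<\sigma<1$ and a Wolfe procedure. Let $N>K$ and $n\ge mN+1$, and let $\rho$ and $\rho_k^i$ $(1\le i\le m,\ K<k\le N)$ be positive numbers. Then there is a $C^\infty$ function $f\in\mathcal F$ on which the $m$ methods, started at $x_0=0$, take $N$ descent steps and satisfy*
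$$\|g_k^i\|\ge\rho\quad(k\le K),\qquad \|g^i_k\|=\rho_k^i\quad(K<k\le N).$$

The proof combines a resisting oracle that uses new coordinates [17] with convex interpolation [19]. The additional task is to serve several branching runs and an unknown line search with one convex function.

*Proof.* Let $q_0,\dots,q_{K-1}$ be the numbers in the probes. For $k\le K$ set $\rho_k^i=\rho_k\ge\rho$, with $\rho_{k+1}=q_k\rho_k$. Let $\bar\rho$ be the largest of all the $\rho_k^i$.

*Step 1: constants.* Each gradient of index $k$ will have the form $g=w+u$, where $\|w\|\le\zeta_k$ and $u$ is orthogonal to $w$ and to the previous direction. The current direction then satisfies $u^Td=-\|u\|^2$. The next gradient will be
$$g'=w'+u',\qquad w'=w+l_ku+e,\qquad\|e\|\le\zeta_k,\tag{5}$$
where $u'$ is orthogonal to $g,d,w'$ and gives $g'$ its prescribed norm.

Fix a compact neighborhood $\mathcal K$ of the points $(\rho^i_{k+1}/\rho^i_k,0,0,1)$ on which all parameters are continuous. While the ratios (4) stay in $\mathcal K$, the directions are bounded by a constant $D$. Substituting (5) gives
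$$(s,t,r)=(l_k,l_k,1)+O(\zeta_k),\tag{6}$$
with a constant depending only on $D$ and the prescribed norms.

Choose $\zeta_N>0$ smaller than every prescribed norm, and proceed backward. Given $\zeta_{k+1}$, take $l_k=0$ if $k\ge K$. Otherwise take $l_k$ from probe $k$, so small that $|l_k|<\sigma/2$, $|l_k|\bar\rho\le\zeta_{k+1}/2$, and $(q_k,l_k,l_k,1)$ is interior to $\mathcal K$. Then choose $0<\zeta_k\le\zeta_{k+1}/4$ so small that the error in (6) preserves membership in $\mathcal K$, the inequality $|t|<\sigma r$, and all separations made by probe $k$. Now (5) gives $\|w'\|\le\zeta_{k+1}$.

*Step 2: the data.* We build a finite set $Z$ of queried points, with values $f_z$ and gradients $g_z$. An iterate is *pending* until the searches issuing from it have been run. Each iterate receives its own coordinate vector, of which its component $u$ is a nonzero multiple. We maintain two properties.

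(a) For distinct $z,z'\in Z$, we have $f_{z'}>f_z+v^T(z'-z)$ for $v=g_z$, and also for $v=w_z$ if $z$ is pending.

(b) The points of $Z$, the vectors $w_z$ and the directions already searched lie in the span of the coordinate vectors of the nonpending iterates.

Initially $Z=\{0\}$, with value $0$, $w=0$, and $u$ of norm $\rho_0$.

*Step 3: answering the searches.* Let $x$ be a pending iterate of index $k<N$, with gradient $g=w+u$. For the pairs $(z,v)$ in (a), put
$$p_{z,v}(\xi)=f_z+v^T(\xi-z)+\tfrac\nu2\|\xi-z\|^2.$$
Choose $\nu>0$ so small that $p_{z,v}(z')<f_{z'}$ for all $z'\in Z\setminus\{z\}$. Let $P$ be the maximum of these functions over $z\ne x$, with $P=-\infty$ if there are none.

For $\tau>0$ put $\tau'=\tau+\tau^2$. Let $\chi$ be the convex piecewise linear function with $\chi(0)=0$ and slopes $-1,-l_k,M$ on $(-\infty,\tau)$, $(\tau,\tau')$, $(\tau',\infty)$, where $M>1$. Define
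$$R(\xi)=p_{x,w}(\xi)+\|u\|^2\chi\!\left(-\frac{u^T\xi}{\|u\|^2}\right),\qquad H=\max\{P,R\}.$$
The function $H$ is strictly convex. By (a) and (b), it takes the values $f_z$ on $Z$. Each $g_z$ is a subgradient of $H$ at $z$, and so is $w_z$ for pending $z\neq x$.

Let $d$ be one of the finitely many directions issuing from $x$. Since $R\ge p_{x,g}$ and $p_{x,g}(x)>P(x)$, we have $R>P$ on an initial segment of the ray that does not depend on $\tau$ or $M$. All the quadratics have the same Hessian. Taking first $\tau$ small and then $M$ large therefore gives $H=R$ on the whole ray. Along it, $H$ equals
$$\phi(\alpha)=f_x+\alpha w^Td+\tfrac\nu2\alpha^2\|d\|^2+\|u\|^2\chi(\alpha).$$
We answer the trials with $\phi$ and $\phi'$, using the left derivative at $\tau$ and the right derivative at $\tau'$.

For small $\tau$ and large $M$, the acceptable steps are exactly those in $(\tau,\tau')$. Indeed, $\phi'=g^Td+O(\tau)$ on $[0,\tau]$, and $\phi'$ is large on $[\tau',\infty)$. In between, $\phi(\alpha)-\phi(0)=\alpha g^Td+O(\tau^2)$, which gives the first condition in (3). There $\nabla R=w+l_ku+\nu\alpha d$ has the form of $w'$ in (5) once $\nu\tau'D\le\zeta_k$, so Step 1 gives the second condition.

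The two outer lines of $\chi$ meet inside $(\tau,\tau')$. Smoothing their maximum gives a $C^\infty$ convex function equal to $\chi$ outside this interval. The procedure stops on the corresponding smooth version of $\phi$, so after finitely many trials it tries a step in $(\tau,\tau')$. Until then it receives the same answers from $\phi$. It therefore makes that trial for $\phi$ too, and accepts it.

Add all trial points to $Z$, with their values of $H$ and subgradients matching the answers. At an accepted point $x'$, set $w'=\nabla R(x')$ and record the gradient $g'=w'+u'$, using an unused coordinate for $u'$. This does not change the derivative along $d$. The point $x'$ becomes pending, and $x$ ceases to be pending. Property (b) persists. Property (a) persists because $H$ is strictly convex and $u'\perp Z$.

*Step 4: conclusion.* Since $u^T(x+\alpha d)=-\alpha\|u\|^2$, the trial points are new, and different directions give different points. The iterates thus form a tree, and methods with a common history make the same trials. If two methods share $x_{k+1}$ and probe $k$ separates them, their directions $d_{k+1}$ differ. Hence the points $x^i_{K+1}$ are pairwise distinct, and the gradient norms can be assigned separately from that index on. At most $mN+1$ coordinates are used.

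For the final data and small $\nu$, the function $\max_z p_{z,g_z}$ is the sum of $\frac\nu2\|\xi\|^2$ and a maximum of affine functions. Only one affine function is active near each $z\in Z$. Convolve the piecewise affine part with a smooth symmetric probability kernel of small support. The resulting $f\in\mathcal F$ has all the recorded values and gradients. □

## 2 Perturbation of a given problem

The functions in Theorem 1 are specially built and may be very ill conditioned. We now start from an arbitrary problem and keep its dimension and, up to an arbitrarily small error, its curvature bounds.

Throughout this section the line search is exact and no restarts are made. Thus $g_{k+1}^Td_k=0$ and $g_k^Td_k=-\|g_k\|^2$. A parameter reduces to a function $b(q,c)$, where $c=s/q\in(-1,1)$ is the cosine of the angle between successive gradients. In particular, $\beta^{DY}=\beta^{FR}=q^2$ and $\beta^{HS}=\beta^{PRP}=q^2-qc$.

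**Assumption 1.** *The function $b$ is continuous on $(0,\infty)\times(-1,1)$, and*
$$b(q,0)=q^2,\qquad |b(q,c)|\le\max\{q^2,|q^2-qc|\}.$$

**Assumption 2.** *At each $(q,c)$ there is $\theta\in[0,1]$ such that*
$$b=(1-\theta)(q^2-qc)+\theta q^2,\qquad \theta|b|\le q^2.$$

Both assumptions hold for PRP, and for every continuous parameter between PRP and DY with $|b|\le q^2$. This covers all seven methods tested in [3] and the hybrid of Gilbert and Nocedal [9]. NPRP satisfies Assumption 1.

Two parameters are *distinct* if they differ at points arbitrarily close to $(q,c)=(0,0)$. The parameters hNPRPDY, NPRP, DY, PRP and HuS are pairwise distinct. Indeed, for $c<0$, PRP exceeds $q^2$, NPRP is below $q^2$, and the other three equal $q^2$. For $0<c<q<1$, those three take the values $q^2(1-c)$, $q^2$ and $q^2-qc$. With exact steps, CCOMB and HLSCD coincide with PRP, and hDYz coincides with HuS.

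**Theorem 2.** *Let $n\ge4$, let $f\in\mathcal F$ satisfy $\mu I\preceq\nabla^2f\preceq LI$, and let $x_0$ differ from its minimizer $x^*$. Let $b^1,\dots,b^m$ be pairwise distinct and satisfy Assumption 1. Fix $0<\eta<\mu$ and a neighborhood $U$ of $x^*$.*

*There is $N_0$ such that, for all integers $N_1,\dots,N_m\ge N_0$, some $F\in\mathcal F$ has the following properties.*

*(i) Started at $x_0$, method $i$ reaches the minimizer of $F$ in exactly $N_i$ steps.*

*(ii) $F=f$ outside $U$, and $(\mu-\eta)I\preceq\nabla^2F\preceq(L+\eta)I$.*

*(iii) If all the parameters satisfy Assumption 2, then $\|\nabla^2F-\nabla^2f\|\le\eta$ everywhere.*

Three elementary facts will be used repeatedly.

- A point of the search line is the next iterate exactly when its gradient is orthogonal to the line. A perturbation that preserves strict convexity and the gradients at the iterates therefore preserves the run.
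- Finitely many iterates, up to and including an arrival at the minimizer, depend continuously on the initial point and direction, and on the function in the $C^1$ topology.
- Let $\psi$ be a fixed smooth cutoff supported in the unit ball and equal to $1$ near $0$. The *bump* $\psi((x-z)/\varrho)\,e^T(x-z)$ changes the gradient at $z$ by $e$, and its Hessian is $O(\|e\|/\varrho)$.

We also need the following consequence of the standard Zoutendijk argument, see [9].

**Lemma 1.** *Under Assumption 1, every run on a function in $\mathcal F$ reaches the minimizer or converges to it.*

*Proof.* Put $\kappa=L/\mu$ and $T_k=\|d_k\|^2/\|g_k\|^4$. Since PRP equals HS, we have $|\beta_k^{PRP}|\,\|d_k\|\le\kappa\|g_{k+1}\|$. Hence
$$T_{k+1}\le T_k+(1+\kappa^2)/\|g_{k+1}\|^2.$$
If an infinite run does not converge to the minimizer, its gradients are bounded away from zero, because its function values decrease. Then $T_k=O(k)$. Each step decreases the function by at least $1/(2LT_k)$, which contradicts boundedness below. □

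### 2.1 Restoring finite termination

Let $Q(x)=\frac12x^TAx$ with $A\succ0$. An *$\varepsilon$-chain* starts from a pair satisfying $g^Td=-\|g\|^2\neq0$ and proceeds by steps
$$\alpha=\frac{\|g\|^2}{d^TAd},\qquad \hat g=g+\alpha Ad,\qquad g'=\hat g+e,\qquad d'=-g'+\beta d,\tag{7}$$
where $e\perp d$, $\|e\|\le\varepsilon\|g\|$, and $\beta$ is computed from $g$ and $g'$. The choice $e=0$ is an exact step on $Q$.

**Lemma 2.** *Let $n\ge 4$ and let Assumption 1 hold. Suppose that Assumption 2 holds or that $A$ is a multiple of the identity. For each initial pair there is $D$ such that, for every $\varepsilon>0$, some finite $\varepsilon$-chain ends with $g'=0$ and satisfies $\|d\|\le D\|g\|$ until then.*

The last step of the proof uses a familiar principle of conservative dynamics: a volume-preserving map cannot send a region of finite volume strictly inside itself. Its use with small perturbations is modeled on connecting lemmas such as [2].

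*Proof.* We may assume $\varepsilon\le1/2$. After each step normalize $\|g\|=1$ and write $d=-g+\xi$. The state space is
$$X=\{(g,\xi):\|g\|=1,\ \xi\perp g\}.$$
It suffices to reach a state with $\|\hat g\|\le\varepsilon$, since we can then take $e=-\hat g$.

If $A$ is a multiple of the identity, take $g'=(1-\varepsilon)\hat g$. Then $c=\|\hat g\|=\|\xi\|/\|d\|$ and $q=(1-\varepsilon)c$. By Assumption 1,
$$\|\xi'\|=|\beta|\,\|d\|/q\le(1-\varepsilon)\|\xi\|.$$
This settles that case. From now on let Assumption 2 hold.

*Step 1: the conjugacy defect.* Define $E(g,\xi)=\xi^TAd$. Then $\hat g^Tg=\alpha E$, so $s=\alpha E+e^Tg$. We also have $\alpha Ad=g'-g-e$ and $(g'-g)^Td'=\theta s$. The defect of the next state is therefore
$$E'=\frac{\beta\,d^TAd'}{q^2}=\frac{\beta}{q^2}\left(\theta E+\frac{\theta e^Tg+e^Tg'}{\alpha}\right).\tag{8}$$
In particular, $|E'|\le|E|$ when $e=0$.

Let $E_0$ be the initial defect. The set $S=\{|E|\le|E_0|+1\}$ is compact, because $E=\xi^TA\xi-\xi^TAg$. It determines $D$. Let $\mathcal R$ be the set of states reachable by $\varepsilon$-chains within $S$. Suppose, for a contradiction, that $\|\hat g\|>\varepsilon$ on $\mathcal R$.

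*Step 2: reducing the defect.* At a state with $E\neq0$ and $\|\hat g\|\ge\varepsilon$, some $e\perp d$ with $\|e\|<\varepsilon$ gives $|E'|<|E|$. If $\theta|\beta|<q^2$ at $e=0$, take $e=0$. Otherwise $\theta$ and $\beta$ are nonzero there. Both are continuous in $e$ near $0$, since $s\ne0$.

- If $E>0$, take $e=-\tau\hat g$ with $\tau>0$ small.
- If $E<0$, take a small nonzero $e$ orthogonal to $g,d,\hat g$.

In both cases $\theta e^Tg+e^Tg'$ is small and has the sign opposite to $E$. Hence (8) gives $|E'|<|E|$.

By continuity and compactness, the decrease can be made uniform on $S\cap\{|E|\ge\gamma,\ \|\hat g\|\ge\varepsilon\}$ for each $\gamma>0$. Thus $\inf_{\mathcal R}|E|=0$, and
$$Y=\overline{\mathcal R}\cap\{E=0\}$$
is nonempty and compact.

Let $\Phi$ be the normalized step (7) with $e=0$ and $\beta=q^2$. It is defined where $\hat g\ne0$, and it preserves $E$ by (8). On $\{E=0\}$ it agrees with the unperturbed step of our method, because $s=0$. Consequently,
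$$\Phi(Y)\subset Y,\qquad \|\hat g\|\ge\varepsilon\ \text{ on }Y.\tag{9}$$

*Step 3: local control.* Let $\omega\in Y$. We claim that every state near $\omega$ can be joined to every state near $\Phi^2\omega$ by a two-step $\varepsilon$-chain in $S$.

First consider one step. A ray close to that of the unperturbed next direction is spanned by $-v+\lambda d$. Here $v\perp d$ is a unit vector close to $\hat g/\|\hat g\|$, and $\lambda$ is close to $\|\hat g\|$. The number $c=v^Tg$ is close to zero. Since $|b(q,c)/q-q|\le|c|$, the intermediate value theorem gives $q$ with
$$b(q,c)/q=\lambda,\qquad |q-\lambda|\le|c|.$$
The gradient $g'=qv$ is close to $\hat g$ and produces the required ray.

Now let $(g'',\xi'')$ be close to $\Phi^2\omega$. At $\Phi^2\omega$ itself, the second component is a positive multiple of the intermediate direction. Use the first step to produce the ray of $\xi''$, and the second to produce the ray of $-g''+\xi''$. The resulting normalized state is $(g'',\xi'')$. All these states have small defect and lie in $S$. This proves the claim.

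Cover $Y$ by finitely many such neighborhoods. By compactness there are $\gamma,\varrho>0$ such that, with $W=\{|E|<\gamma\}$,
$$\{\omega'\in X:\|\omega'-\Phi^2\omega\|<\varrho\}\subset\mathcal R\qquad\text{for all }\omega\in\overline{\mathcal R}\cap W.\tag{10}$$

*Step 4: conservation of volume.* In the variables $g$ and $p=d/\|g\|^2$, the step defining $\Phi$ is
$$g'=g+\frac{Ap}{p^TAp},\qquad p'=p-\frac{g'}{\|g'\|^2}.$$
On its domain in $\mathbb R^{2n}$ this map is a composition of two shears. It is injective and preserves Lebesgue measure. It also preserves $g^Tp$ and commutes with $(g,p)\mapsto(\lambda g,p/\lambda)$.

Write $g=\exp(a)\,v$ and $p=\exp(-a)(\xi+hv)$, with $\omega=(v,\xi)\in X$. Lebesgue measure becomes $da\,dh\,dv\,d\xi$, and the map takes the triangular form
$$(a,h,\omega)\mapsto(a+\Lambda(h,\omega),\,h,\,\Phi_h\omega).$$
Hence $\Phi=\Phi_{-1}$ is injective and preserves the measure $dv\,d\xi$ on $X$.

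The set $O=\operatorname{int}\mathcal R\cap W$ is open and bounded. By (10) it contains $\Phi^2Y$ and $\Phi^2O$. Suppose that $\omega_0\in W$ lies in $\overline O\setminus O$. By (10), its distance from $\Phi^2O$ is at least $\varrho$. Then $O\setminus\Phi^2O$ contains a nonempty open set, which contradicts conservation of volume. So $O$ is both open and closed in $W$.

Take $(g,\xi)\in\Phi^2Y$. The states with this $g$ and zero defect form an ellipsoid in $g^\perp$, or a single point. This set is connected and contains $(g,0)$. Hence $(g,0)\in O$, and so $(g,0)\in Y$. From this state $\Phi$ is linear CG, which gives $\hat g=0$ within $n$ steps. This contradicts (9). □

**Lemma 3.** *Under the hypotheses of Lemma 2, consider an infinite run on $Q$ from a point $x_0$ and a direction $d_0$ with $g_0^Td_0=-\|g_0\|^2$. There are smooth functions $h$, compactly supported in $\{0<Q<Q(x_0)\}$ and with arbitrarily small Hessian, such that the run on $Q+h$ from the same data reaches $0$.*

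*Proof.* Fix disjoint small closed balls around $x_1,\dots,x_{n-1}$, inside $\{Q(x_n)<Q<Q(x_0)\}$. For $k=1,\dots,n-1$ in turn, if $g_k\in\operatorname{span}\{d_0,\dots,d_{k-1}\}$, add an arbitrarily small bump at $x_k$ with gradient orthogonal to that span. The directions $d_0,\dots,d_{n-1}$ now form a basis. Fix these bumps.

Apply Lemma 2 to $(g_n,d_n)$, obtaining a chain that ends with $g_N=0$. We have
$$\hat g^TA^{-1}\hat g=g^TA^{-1}g-\frac{\|g\|^4}{d^TAd},\qquad \|d\|\le D\|g\|.\tag{11}$$
For small $\varepsilon$, the numbers $g_k^TA^{-1}g_k$ therefore contract by a fixed factor smaller than one. Set $\tilde x_N=0$ and $\tilde x_k=\tilde x_{k+1}-\alpha_kd_k$ for $n\le k<N$. Then
$$g_k-A\tilde x_k=-\sum_{j=k}^{N-1}e_j=O(\varepsilon\|g_k\|),$$
with a constant independent of $\varepsilon$ and $N$.

The values $Q(\tilde x_k)$ also contract by a fixed factor. Hence balls around the $\tilde x_k$, $k<N$, with radii a small fixed multiple of $\|\tilde x_k\|$, are disjoint and avoid $0$ and the earlier balls. Bumps in them install the gradients $g_k$ and have Hessian $O(\varepsilon)$.

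Finally, $\tilde x_n-x_n=O(\varepsilon)$. Since $d_0,\dots,d_{n-1}$ form a basis, changing their step lengths by $O(\varepsilon)$ leads from $x_0$ to $\tilde x_n$. Bumps of fixed radius and size $O(\varepsilon)$ restore the gradients at the displaced points $x_1,\dots,x_{n-1}$. The directions are determined by $d_0$ and the gradients, so they are unchanged. □

### 2.2 Controlling the methods separately

We first prepare the function in Theorem 2. Choose an open sublevel set $V\ni x^*$ of $f$ whose closure lies in $U$ and excludes $x_0$. Consider perturbations compactly supported in $V$ that preserve strong convexity. They do not change the iterates outside $V$ or the search lines issuing from those iterates. By Lemma 1 there are finitely many such lines.

Cutting off the Taylor remainder in a small ball makes $f$ quadratic near $x^*$, with an arbitrarily small change of Hessian. If all parameters satisfy Assumption 2, keep the Hessian $A=\nabla^2f(x^*)$ of this quadratic. Otherwise pass, in a smaller ball, to the quadratic with Hessian $A=\mu I$, using a cutoff that varies slowly in $\log\|x-x^*\|$. In the transition region the Hessian is arbitrarily close to a convex combination of the two matrices. Finally, add a small bump that moves the minimizer off the finitely many lines above.

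Translate this minimizer to $0$, normalize the minimum to $0$, and call the result $f_1$. It equals $Q$ near $0$ and satisfies the Hessian bounds of Theorem 2 with $\eta/2$ in place of $\eta$. Define
$$\mathcal G=\{f_1+h:\ h\in C_c^\infty(V\setminus\{0\}),\ \sup\|\nabla^2h\|<\eta/2\}.$$
It remains to achieve (i) within $\mathcal G$.

For a run that reaches $0$, call the iterate preceding $0$ its *last point*. On a function in $\mathcal G$, a last point lies in $V$ and so has a predecessor. A set $J$ of methods is *settled* on $F\in\mathcal G$ if all its members reach $0$ and their last points are pairwise different.

We use the following *aiming rule*. Let $\ell$ be a search line with direction $d$, let $w\notin\ell$ be a target, and let $\gamma>0$. With $\pi$ the point of $\ell$ nearest to $w$, put
$$g'=\gamma\frac{\pi-w}{\|\pi-w\|},\qquad z'=\pi-\frac{\|\pi-w\|}{\gamma}\,\beta d,\tag{12}$$
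where $\beta$ is computed from $g'$ and the preceding gradient. If the gradient at $z'$ is $g'$, then $z'$ is the next iterate, and the following search ray passes through $w$.

Suppose that the following ray already passes through $w$, and take for $\gamma$ the norm of the existing gradient. Then (12) returns the existing iterate and gradient. By continuity, a nearby run can be aimed at a nearby target by one small bump.

**Lemma 4.** *Let $J$ be settled on $F$, with last points $z_i$. For targets $w_i$ near $0$, there is a perturbation in fixed small balls around the $z_i$ after which the formerly last ray of each method $i$ passes through $w_i$. The perturbation tends to zero in $C^2$ with the targets.*

*Proof.* Order the methods so that $F(z_1)\ge F(z_2)\ge\cdots$. Choose disjoint closed balls around the $z_i$ that contain no other point of these runs. Method $i$ does not visit $z_j$ for $j>i$. Apply (12) near $z_1,z_2,\dots$ in this order. Each correction is small and leaves the rays already aimed unchanged. □

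**Lemma 5.** *Let $J$ be settled on $F$, and let $g,d$ be the gradient and direction at the last point of $i\in J$. Let $G=Q+h$, where $h\in C_c^\infty(\mathbb R^n\setminus\{0\})$ and $\sup\|\nabla^2h\|<\eta/2$. Suppose that method $i$, started afresh on $G$ at $u_0\neq0$, visits $u_0,\dots,u_{\nu-1}$ and then $0$, and that $\nabla G(u_0)\perp g,d$.*

*Then for small $\tau>0$ there is $F_\tau\in\mathcal G$ on which $J$ is settled, method $i$ takes $\nu$ more steps, and the other counts are unchanged. As $\tau\to0$, we have $F_\tau\to F$ in $C^1$. The new iterates, gradients and directions, divided by $\tau$, converge to those of the run on $G$.*

*Proof.* By Lemma 4, aim method $i$ at $\tau u_0$ and the others at $0$. Add $\tau^2h(x/\tau)$. For small $\tau$ its support lies where $F=f_1=Q$. The other methods still land at $0$.

Divide points, gradients and directions by $\tau$. The search line of method $i$ passes through $u_0$ and tends to the line with direction $d$. Since $\nabla G(u_0)\perp d$, the next iterate tends to $u_0$. At this step $q=O(\tau)$, and $c\to0$ because $\nabla G(u_0)\perp g$. Assumption 1 gives
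$$|\beta|\le q(q+|c|)=o(\tau).\tag{13}$$
The rescaled direction therefore tends to $-\nabla G(u_0)$, and the next $\nu$ iterates tend to $u_0,\dots,u_{\nu-1}$.

Apply (12) at the last of them, with target $0$ and $\gamma=\|\nabla G(u_{\nu-1})\|$. If $\nu\ge2$, the correction tends to zero by continuity. If $\nu=1$, then $\nabla G(u_0)$ is a positive multiple of $u_0$, so $\pi\to u_0$. Estimate (13) applies again, and $(z',g')\to(u_0,\nabla G(u_0))$. Rescaling does not change Hessians, so the corrected function lies in $\mathcal G$. □

**Lemma 6.** *Let $J$ be settled on $F$, and let $i\in J$. Either of the following can be achieved within $\mathcal G$, keeping $J$ settled and its other counts unchanged.*

*(a) Method $i$ takes any prescribed number, at least $4$, of additional steps.*

*(b) For a given $j\ne i$, the last two nonzero iterates of method $i$ are new, and $b^i\ne b^j$ at the pair $(q,c)$ formed by their gradients.*

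*The change of function can be arbitrarily small in $C^1$, with the new iterates arbitrarily close to $0$.*

*Proof.* Fix a small $\varepsilon_0>0$, depending only on $A$ and $\eta$. We first arrange, in at most three additional steps, that some unit vector $v\perp g,d$ lies within $\varepsilon_0$ of a unit eigenvector of $A$.

Choose $u_0\ne0$ in a three-dimensional invariant subspace of $A$, with $Au_0\perp g,d$. If $u_0$ is an eigenvector, nothing more is needed. Otherwise the run from $u_0$ on $Q$ is linear CG and takes two or three steps. Its last gradient and direction are independent and lie in that subspace. Since $n\ge4$, both are orthogonal to a further eigenvector. Lemma 5 with $G=Q$ and small $\tau$ now gives $v$.

Choose a unit vector $v'\perp v$ within $O(\varepsilon_0)$ of a second eigenvector. For $\nu\ge1$ and small positive $q_0,\dots,q_{\nu-2}$, define a sequence in $\operatorname{span}\{v,v'\}$ as follows. Set $g_0=v$ and $d_0=-v$. Take $g_{k+1}\perp d_k$ of norm $q_k\|g_k\|$, with either orientation, and compute $d_{k+1}$ by method $i$.

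The angle $\vartheta_k$ between $d_k$ and $-g_k$ satisfies
$$\vartheta_0=0,\qquad |c_k|=\sin\vartheta_k,\qquad \tan\vartheta_{k+1}\le\frac{q_k+\sin\vartheta_k}{\cos\vartheta_k}.$$
For fixed $\nu$, all these angles tend to zero as $\max q_k\to0$. The normalized gradients thus approach $\pm v$ and $\pm v'$ alternately. Let $\lambda_k$ be the corresponding eigenvalue, and put
$$u_\nu=0,\qquad u_k=u_{k+1}-d_k/\lambda_k.$$
For sufficiently small $q_k$,
$$\|u_{k+1}\|\le\tfrac14\|u_k\|,\qquad \|g_k-Au_k\|\le C\varepsilon_0\|u_k\|,$$
where $C$ depends only on $A$. Disjoint bumps of radius $\|u_k\|/2$ install these gradients, with Hessian less than $\eta/2$ by the choice of $\varepsilon_0$. Lemma 5 appends this run. Since $\nu\ge1$ is arbitrary, (a) follows.

For (b), choose $(q,c)$ near $(0,0)$ with $b^i(q,c)\ne b^j(q,c)$. Then $c\ne0$ by Assumption 1. Take $\nu=3$, $q_0=|c|/\sqrt{1-c^2}$ and $q_1=q$. Since $\tan\vartheta_1=q_0$, one orientation of $g_2$ gives $c_1=c$. The inequality between the two parameters persists in Lemma 5 for small $\tau$. □

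*Proof of Theorem 2.* We settle the methods one at a time. Suppose that $J$ is settled on $F\in\mathcal G$, and let $j\notin J$.

If the run of $j$ is infinite, it converges to $0$ by Lemma 1. It therefore enters a sublevel set on which $F=f_1=Q$ and which contains no nonzero iterate of a method in $J$. Lemma 3 makes it terminate from a last point in that set, without affecting $J$. So $J\cup\{j\}$ can be settled whenever the run of $j$ is infinite or has a last point different from those of $J$.

In the remaining case, $j$ has the same last point as some $i\in J$. Apply Lemma 6(b). By continuity, any last point of $j$ is now close to the old common point or close to $0$. It cannot be the last point of a member of $J\setminus\{i\}$. We are done unless $i$ and $j$ again have a common last point $z$.

Their predecessors of $z$ must then differ. Otherwise they would arrive at $z$ with the same direction and the same pair $(q,c)$. Since $b^i\ne b^j$ there, they could not both leave $z$ toward $0$.

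Let $z^-$ be the predecessor with the smaller function value, choosing either in case of equality. It is not visited by the other method of the pair. As it is close to $0$, it is not visited by the rest of $J$ either. Let $\ell$ be the line along which the other method arrives at $z$.

Since $n\ge4$, there is a small $e\ne0$ orthogonal to the direction of $\ell$, to the gradient at $z^-$, and to the direction arriving at $z^-$. Add a bump with gradient $e$ at $z^-$. The function $e^T(x-z^-)$ vanishes on $\ell$ and is negative on the new open search ray from $z^-$. The two methods now land at different points near $z$. This remains true after we use (12) to aim $i$ at $0$ again.

The next iterate of $j$ is arbitrarily close to $0$. So the run of $j$ is infinite or has a last point different from those of $J$, and $J\cup\{j\}$ can be settled.

By induction all $m$ methods are settled on one function in $\mathcal G$. Let $N_0$ be their largest count plus $4$. Apply Lemma 6(a) to each method in turn. □

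**Remark 1.** *Theorem 2 fails for $C^3$-small perturbations, even for DY alone.*

To see this, start at a point $x_0\neq0$ that is not an eigenvector of $A$, and let $x_1$ be the first iterate on $Q$. Let $e\ne0$ be small and orthogonal to $Ax_0$ and $Ax_1$. Choose a smooth $f\in\mathcal F$ equal to $Q$ near $x_0$, and to $Q+e^Tx$ on a sublevel set of $Q$ with $x_1$ in its interior. By (8), the defect equals a constant $E_1>0$ for all $k\ge1$.

For $F$ close to $f$ in $C^3$, compute the defect with the Hessian at the minimizer of $F$. Each step has the form (7) with $\|e_k\|=O(\|g_k\|^2)$. While $E_1/2\le E_k\le2E_1$ and the gradient is small, (11) gives geometric decay, and (8) gives $E_{k+1}-E_k=O(\|g_k\|)$. The total drift after an index $k_0$ is thus $O(\|g_{k_0}\|)$.

Choose $k_0$ large and then $F$ sufficiently close to $f$. The defect stays in this interval for all $k\ge k_0$. Hence $q_k\ge s_k=\alpha_kE_k-O(\|g_k\|)$ is bounded away from zero, and the run never terminates.

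## 3 Performance profiles

Consider $P$ problems and $m$ methods, and let $\tau_{p,i}$ be the number of iterations that method $i$ needs to reach a given gradient tolerance on problem $p$. The profile [8] of this table consists of the functions
$$\Pi_i(t)=\frac1P\,\#\Big\{p:\ \tau_{p,i}\le t\min_j\tau_{p,j}\Big\},\qquad t\ge1.$$
By an *iteration-count profile* we mean the profile of some table of positive integers. Multiplying a table by a positive integer leaves its profile unchanged.

### 3.1 Strong Wolfe line search

Table 2 follows from Table 1. Its eight columns are pairwise different, so two probes separate the eight methods.

Table 2: Limits of $(B(q,l,l,1)-q^2)/|l|$

| Probe | hNPRPDY | NPRP | DY | PRP | hDYz | CCOMB | HLSCD | HuS |
|---|---|---|---|---|---|---|---|---|
| $q=\frac12,\ l\downarrow0$ | $-\frac12$ | $-\frac12$ | $\frac14$ | $-1$ | $-\frac34$ | $-\frac34$ | $-\frac34$ | $-1$ |
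| $q=2,\ l\uparrow0$ | $-3$ | $-2$ | $-4$ | $1$ | $-4$ | $-3$ | $0$ | $0$ |

**Corollary 1.** *Fix $0<\delta<\sigma<1$, a Wolfe procedure, and a positive gradient tolerance in the Euclidean or maximum norm. Every $P\times8$ table of integers between $3$ and $N$ is the table of iteration counts of these eight methods on $P$ smooth strongly convex problems, in any dimension $n\ge8N+1$. In particular, every iteration-count profile occurs.*

*Proof.* Apply Theorem 1 to each row, with $K=2$. Prescribe norms larger than $\sqrt n$ times the tolerance before the required index, and a norm smaller than the tolerance at that index. For the last assertion, multiply the table by $3$. □

For example, take the settings of [3]: $\delta=10^{-3}$, $\sigma=0.1$, tolerance $10^{-6}$ and $n=1000$. On one problem hNPRPDY needs $3$ iterations and each of the other seven methods needs $120$. On another it needs $120$, while both parents and the other five methods need $3$.

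### 3.2 Generic test sets

The class $\mathcal F$ is open in the Banach space of $C^2$ functions with bounded Hessian, normed by $|f(0)|+\|\nabla f(0)\|+\sup\|\nabla^2f\|$. Hence $\mathcal F^P$ is a Baire space.

**Corollary 2.** *Let $n\ge4$. Fix $P$ starting points and $m$ pairwise distinct parameters satisfying Assumptions 1 and 2, used with exact line search and no restarts. There is a dense $G_\delta$ set of test sets in $\mathcal F^P$, each of which displays every iteration-count profile of $P$ problems and $m$ methods at arbitrarily small tolerances.*

*Proof.* Fix a table $(a_{p,i})$ of positive integers and an integer $j\ge1$. Consider the test sets for which there are a positive integer $T$ and a tolerance below $1/j$ with the following property. For all $p$ and $i$, the gradient norm of method $i$ on problem $p$ is strictly above the tolerance before index $Ta_{p,i}$, and strictly below it at that index.

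This set is open by continuity. To see that it is dense, first perturb so that no starting point is a minimizer. Apply Theorem 2 to each problem with $N_i=Ta_{p,i}$ and a common large $T$. Every sufficiently small tolerance then has the required property. Intersect these open dense sets over all tables and all $j$. □

## Conclusion

Strong convexity imposes no relation between the iteration counts of hNPRPDY, its parents and the competitors considered here, once those counts are at least three. This holds under every Wolfe procedure when the dimension and condition number are free.

Under exact line search and for $n\ge4$, distinct parameters satisfying Assumptions 1 and 2 can be given arbitrary large counts by a $C^2$-small change of any problem in $\mathcal F$. For a generic test set their ranking therefore never stabilizes as the tolerance decreases.

These results concern iteration counts and do not contradict measurements on a fixed collection at a fixed tolerance. The proof gives no explicit bound on $N_0$ or on the tolerances in Corollary 2. By Remark 1, control of higher derivatives can prevent the behavior in Theorem 2, so it is one place to look for provable rankings.
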